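\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Rank Blow-up Is Unavoidable in Efficient Low Rank Tensor Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A third order tensor can be approximated in polynomial time almost as well as by the best tensor of CP-rank $k$, provided that the output may have rank $O(k^2)$. Whether this blow-up is necessary has been open, and the known hardness results do not even exclude output rank $2k$. We show that it is necessary, under average-case assumptions. Under the tensor PCA conjecture, every polynomial-time algorithm for real tensors of order $q$ needs rank $k^{2-2/q-o(1)}$, which is $k^{4/3-o(1)}$ for $q=3$. This holds even if the input is very close to rank $k$ and the output only has to be weakly correlated with it. Under a MinRank assumption, we determine the exponent for $q=3$ in two settings: rank $k^{2-o(1)}$ is necessary for relative error approximation on the arithmetic real RAM, and for exact decomposition over finite fields. Both bounds are tight. It also follows that tensor rank over a finite field cannot be efficiently approximated within $n^{1-\eta}$ for any $\eta>0$. For finite-precision algorithms over the reals, the optimal exponent is left between $4/3$ and $2$.
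\end{abstract}

\section{Introduction}
Fitting a short sum of rank-one tensors to data is a basic step in learning latent variable models and in many other multiway learning tasks \cite{AGHKT}. For matrices, the singular value decomposition gives the best fit with $k$ terms. From order three on, the problem is NP-hard \cite{Hastad,HL}. The usual remedy is over-parameterization: the algorithm may use $K>k$ terms, and it is compared with the best fit that uses $k$. Such a guarantee is called bicriteria.

How large must $K$ be? For the tensor train format, a rank nearly linear in $k$ is enough \cite{MWZ}. For the CP format, Song, Woodruff and Zhong \cite{SWZ} obtain a $(1+\varepsilon)$-approximation of any real tensor of order $q$ with $K=O((k/\varepsilon)^{q-1})$. This is quadratic in $k$ for $q=3$. Polynomial blow-ups also appear in the analyses of gradient descent \cite{WWLMG} and of alternating least squares \cite{ASV}. To our knowledge, no polynomial-time algorithm with a smaller exponent is known for general third order tensors, and no superlinear lower bound is known either. The existing hardness results \cite{SWZ,BIJL,Swernofsky} stop at constant factors such as $1+1/1886$.

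We prove polynomial lower bounds by two reductions. The first turns any bicriteria algorithm into a detector for a weak rank-one signal in Gaussian noise. The second builds tensors of almost linear rank that cannot be told apart from random tensors, whose rank is quadratic. Our results are as follows.
\begin{enumerate}
\item Assume the tensor PCA conjecture. For real tensors of order $q\ge3$, no polynomial-time algorithm achieves $K=O(k^c)$ with $c<2-2/q$. This remains true with a small polynomial approximation factor and a large additive error (Theorem~\ref{th:real} and Corollary~\ref{cor:real}).
\item Assume that MinRank is hard in the sense of Assumption~\ref{as:mr}. Then the exponent $2$ of \cite{SWZ} is optimal for relative error approximation of real third order tensors by arithmetic algorithms, whatever the approximation factor (Theorem~\ref{th:ram}).
\item Under the same assumption, the exponent $2$ is optimal for all polynomial-time algorithms that decompose third order tensors over a finite field. The trivial factor $n$ for approximating the rank is also optimal, up to $n^{o(1)}$ (Corollary~\ref{cor:ff}).
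\end{enumerate}
All three results are conditional. The second does not cover algorithms that extract roots or are allowed an additive error. For those we have only the first.

Sect.~\ref{sec:pre} fixes notation. Sect.~\ref{sec:form} states the problem and the assumptions. Sect.~\ref{sec:red} presents the two reductions and related work, and bounds the correlation of low rank tensors with noise. The lower bounds are proved in Sect.~\ref{sec:an}, and Sect.~\ref{sec:con} concludes.

\subsection{Preliminaries on tensors}\label{sec:pre}
The order $q\ge3$ is a constant. We write $\mathbb T=(\R^n)^{\otimes q}$ and $N=n^q$, and identify $\mathbb T$ with $\R^N$. Thus $\|\cdot\|$ is the Frobenius norm. A \emph{Gaussian tensor} has independent $\mathcal N(0,1)$ entries. The symbols $\lesssim$ and $\asymp$ hide factors that depend only on $q$ and on other fixed constants.

\subsubsection{Tensor rank}
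The rank of $A$ is the least number of tensors $u_1\otimes\cdots\otimes u_q$ that sum to $A$. It is at most $n^{q-1}$, and it does not increase when a linear map is applied to one mode. We put
\[
\opt_k(A)=\inf\{\|A-X\|:\rank X\le k\}.
\]

Let $A$ be an $n\times n\times n$ tensor of rank at most $k$ over any field. Its fibers in the first two modes span spaces of dimension at most $\min\{n,k\}$. Gaussian elimination finds bases $(u_i)$ and $(v_j)$ of these spaces, and then vectors $w_{ij}$ with
\begin{equation}\label{eq:trivial}
A=\sum_{i,j}u_i\otimes v_j\otimes w_{ij}.
\end{equation}
So a decomposition with $k^2$ terms is easy to find, and the rank is easy to approximate within a factor $n$.

\subsubsection{Rotations and random spikes}
A \emph{rotation} is a tuple $Q=(Q_1,\dots,Q_q)$ of orthogonal matrices. It acts on $\mathbb T$ by applying $Q_i$ to mode $i$, and preserves inner products and ranks. A \emph{random spike} is $V=u_1\otimes\cdots\otimes u_q$, where the $u_i$ are independent uniform unit vectors. Its law is rotation invariant. As a vector in $\R^N$, it has mean zero and satisfies $\E VV^\top=I/N$.

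\subsubsection{The noise operator}
Let $W$ be a Gaussian tensor, and let $f(W)$ be square integrable, with scalar or vector values. Let $f=\sum_{d\ge0}f_d$ be its orthogonal Hermite expansion by degree. Then $f_0=\E f(W)$, and $f_1(W)=JW$ with $J=\E[f(W)W^\top]$. If $f$ is odd, the terms of even degree vanish. For $0\le\rho\le1$, define $(U_\rho f)(x)=\E f(\rho x+\sqrt{1-\rho^2}\,W)$. We use the identity \cite[Ch.~11]{ODonnell}
\begin{equation}\label{eq:hermite}
\E\|U_\rho f(W)\|^2=\sum_{d\ge0}\rho^{2d}\,\E\|f_d(W)\|^2 .
\end{equation}

\section{Bicriteria Approximation Formulation}\label{sec:form}
A bicriteria algorithm receives all entries of $A$ and an integer $k$. It returns the factors of at most $K$ rank-one tensors, whose sum we call $C$. It has \emph{relative error} $\alpha$ if, with probability at least $2/3$,
\begin{equation}\label{eq:goal}
\|A-C\|\le\alpha\,\opt_k(A).
\end{equation}
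We ask for the least exponent $c$ for which $K=O(k^c)$ is possible in polynomial time. Over a finite field we consider the exact version, in which $\rank A\le k$ and the algorithm must return $C=A$. A relative error guarantee in any metric includes this case.

\subsection{Tensor PCA}
\begin{assumption}[Tensor PCA of order $q$]\label{as:pca}
Let $G$ be a Gaussian tensor and $V$ an independent random spike. For every constant $\delta>0$, no randomized polynomial-time test distinguishes
\[
Y=G\quad\text{(null)}\qquad\text{from}\qquad Y=G+n^{q/4-\delta}V\quad\text{(planted)}
\]
with both error probabilities tending to zero.
\end{assumption}

The model is due to Richard and Montanari \cite{RM}. Efficient algorithms succeed from signal strength about $n^{q/4}$ on \cite{HSS}. Hardness below this level is supported by sum-of-squares and low-degree lower bounds \cite{HKPRSS,KWB}. The conjecture is often stated for a symmetric spike $u^{\otimes q}$ with some prior on the unit vector $u$. That version implies Assumption~\ref{as:pca}, because a Haar random rotation turns such a spike into a random spike and preserves the law of the noise. As is customary for reductions between Gaussian problems \cite{BBH}, the test may draw exact Gaussian samples and perform exact linear algebra.

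\subsection{MinRank}
The \emph{advantage} of a circuit on two distributions is the absolute difference of its acceptance probabilities.

\begin{assumption}[Decisional MinRank]\label{as:mr}
For all constants $\delta\in(0,1)$ and $b>0$, the following holds for all large $m$ and every finite field $\F$ with $\log|\F|\le m^b$. Put $r=\lceil m^\delta\rceil$. Choose $M_1,\dots,M_m\in\F^{2m\times2m}$, $x\in\F^m$, $L\in\F^{2m\times r}$ and $R\in\F^{r\times2m}$ independently and uniformly. Then no Boolean circuit of size $m^b$ has advantage more than $m^{-b}$ in distinguishing
\[
\Big(M_1,\dots,M_m,\ \sum_{i=1}^m x_iM_i+LR\Big)
\]
from $m+1$ independent uniform matrices.
\end{assumption}

MinRank is a basic problem of post-quantum cryptography \cite{Courtois}. We use the regime in which the number of matrices is proportional to their side length. It is familiar from the cryptanalysis of multivariate schemes \cite{KS,Bardet}, and it has fewer matrices than the instances used for signatures. We know of no polynomial-time attack when $r$ is a power of $m$. Corollary~\ref{cor:ff} uses the assumption only for the field in its statement. Theorem~\ref{th:ram} uses it only for large prime fields.

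\subsection{Arithmetic algorithms}
An \emph{arithmetic algorithm} runs on a real RAM. It starts from the input entries, the constants $0$ and $1$, and a vector $\xi$ of independent standard Gaussians. It may apply $+,-,\times,\div$ and branch on signs, and it stops after $\operatorname{poly}(n)$ steps. For fixed $n$ and $k$, it is therefore a finite computation tree of polynomial depth. The model contains Gaussian elimination, random sketching and least squares. In particular, it contains the basic quadratic rank algorithm of \cite{SWZ}, which sketches two modes and solves a least squares problem for the third.

\section{The Reductions}\label{sec:red}
Algorithm~\ref{alg:test} converts a bicriteria algorithm \textsc{Approx} into a test for tensor PCA. Its parameters are set in the proof of Theorem~\ref{th:real}.

\begin{algorithm}[H]
\caption{Detecting a spike by low rank approximation}\label{alg:test}
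\begin{algorithmic}
\STATE \textbf{Input:} $Y\in\mathbb T$; parameters $k,K,\lambda,\sigma,\mu,\kappa$.
\STATE Draw a Gaussian tensor $G_0$. Put $Y_1=(Y+G_0)/\sqrt2$ and $Y_2=(Y-G_0)/\sqrt2$.
\FOR{$t=1$ \TO $k^2$}
\STATE $\bullet$ Draw a fresh Gaussian tensor $G'$, random spikes $V_2,\dots,V_k$ and a Haar random rotation $Q$.
\STATE $\bullet$ Put $A=Y_1+\sqrt{\sigma^2-1}\,G'+\lambda(V_2+\cdots+V_k)$ and $C=Q^{-1}\,\textsc{Approx}(QA,k)$.
\STATE $\bullet$ If the call returns at most $K$ terms within its time bound and $\ip CA>0$, put $B_t=C/\|C\|$. Otherwise put $B_t=0$.
\ENDFOR
\STATE Put $H=k^{-2}\sum_t B_t$.
\STATE \textbf{Output:} ``planted'' if $\|H\|>\kappa$ or $\ip H{Y_2}>\lambda\mu/4$, and ``null'' otherwise.
\end{algorithmic}
\end{algorithm}

The test hides the unknown spike among $k-1$ spikes of its own, so that $A$ is close to rank $k$. The spikes are exchangeable, and so the output correlates with the unknown one as much as with the others. Averaging removes most of the contribution of the added spikes and the added noise. It remains to control the contribution of the original noise. Its nonlinear part is damped by the added noise. Its linear part is a multiple of the noise itself, by rotation invariance, and this multiple is small because the output has low rank.

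Algorithm~\ref{alg:gen} generates the hard instances for exact decomposition. It doubles one mode at a time. Each new slice looks uniform under Assumption~\ref{as:mr}, but raises the rank by at most $r$.

\begin{algorithm}[H]
\caption{Generating a tensor of almost linear rank}\label{alg:gen}
\begin{algorithmic}
\STATE \textbf{Input:} a finite field $\F$; a power $n$ of $4$; $\delta\in(0,1)$.
\STATE Let $T$ be a uniform $\sqrt n\times\sqrt n\times\sqrt n$ tensor over $\F$.
\FOR{$m=\sqrt n,\,2\sqrt n,\,\dots,\,n/2$}
\FOR{each mode $j=1,2,3$}
\STATE $\bullet$ Let $M_1,\dots,M_m$ be the slices of $T$ along mode $j$, and let $d_1\times d_2$ be their size. Put $r=\lceil m^\delta\rceil$.
\STATE $\bullet$ Append $m$ slices along mode $j$. Each equals $\sum_{i=1}^m x_iM_i+LR$, with fresh uniform $x\in\F^m$, $L\in\F^{d_1\times r}$, $R\in\F^{r\times d_2}$.
\ENDFOR
\ENDFOR
\STATE \textbf{Output:} the $n\times n\times n$ tensor $T$.
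\end{algorithmic}
\end{algorithm}

\subsection{Related work}
Random third order tensors of rank up to about $n^{3/2}$ can be approximately decomposed in polynomial time \cite{MSS}. Wein \cite{Wein} showed that low-degree polynomials fail to recover a component beyond that rank. This is the closest precursor of Theorem~\ref{th:real}, whose instances lie just above the same threshold. His result does not restrict a bicriteria algorithm, whose terms need not resemble the planted ones. Tang, Han and Zhang \cite{THZ} derive conditional hardness of approximating tensor norms from statistical problems; they concern the value of a norm rather than the output rank. The splitting of $Y$ into $Y_1$ and $Y_2$ is the Gaussian cloning step of \cite{BBH}.

Vaikuntanathan and Zamir \cite{VZ}, and Braverman and Newman \cite{BN}, apply the learning parity with noise assumption recursively to obtain pseudorandom matrices that can be multiplied by a vector quickly. Algorithm~\ref{alg:gen} carries their idea over to tensor rank. It uses low rank noise in place of sparse noise, and it cycles through the modes.

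The principle that pseudorandomness rules out efficient certificates of high complexity is due to Razborov and Rudich \cite{RR}. Its algebraic form, which underlies Theorem~\ref{th:ram}, was developed in \cite{FSV,GKSS}; see also \cite{BIJL}. Kothari, Moitra and Wein \cite{KMW} decompose generic tensors of rank up to $(2-\varepsilon)n$, and prove that certain flattening methods cannot go beyond linear rank.

\subsection{Low rank tensors cannot fit noise}
For a Gaussian tensor $G$, define
\[
\omega(K)=\E\sup\{\ip BG:\ \|B\|\le1,\ \rank B\le K\}.
\]
The terms of a low rank tensor of norm one can be arbitrarily large, so one cannot simply discretize its factors. Covering bounds that avoid this difficulty are known \cite{ZK}. We give a short proof of the estimate that we need. It uses Warren's theorem \cite{Warren} in the following form \cite{GJ}: if $M\ge D$, then $M$ real polynomials of degree at most $q$ in $D$ variables take at most $(8eqM/D)^D$ sign patterns in $\{-,0,+\}^M$.

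\begin{proposition}\label{prop:width}
For $n\ge2$ and $1\le K\le n^{q-1}$, we have $\omega(K)^2\lesssim nK\log n$.
\end{proposition}
\begin{IEEEproof}
Each entry $B_e$ of a sum of $K$ rank-one tensors is a polynomial of degree $q$ in the $D=qnK$ entries of the factors. Consider the $M=N(2N+1)\ge D$ polynomials $B_e-j/N$, where $e\in[n]^q$ and $j=-N,\dots,N$. If $\|B\|\le1$, their signs determine the entrywise rounding $\widetilde B=\lfloor NB\rfloor/N$. Hence the number $Z$ of possible roundings satisfies
\[
\log Z\le D\log(8eqM)\lesssim nK\log n .
\]
Also $\|B-\widetilde B\|\le N^{-1/2}$ and $\|\widetilde B\|\le2$. The bound on the expected maximum of $Z$ Gaussian variables gives
\[
\omega(K)\le2\sqrt{2\log Z}+N^{-1/2}\,\E\|G\|\le2\sqrt{2\log Z}+1 ,
\]
which proves the claim.
\end{IEEEproof}

\section{Lower Bound Analysis}\label{sec:an}
Subsection~\ref{sec:noisy} analyzes Algorithm~\ref{alg:test}. Subsection~\ref{sec:quad} analyzes Algorithm~\ref{alg:gen} and derives the two quadratic bounds.

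\subsection{A polynomial blow-up for real tensors}\label{sec:noisy}

\begin{theorem}[Hardness of weak approximation]\label{th:real}
Fix $q\ge3$ and $0<a\le1/20$, and suppose that Assumption~\ref{as:pca} holds for order $q$. Then no randomized polynomial-time algorithm has the following property for all large $k$. Given $A\in\mathbb T$ with $\opt_k(A)\le k^{-a}\|A\|$, it returns with probability at least $2/3$ a nonzero sum $C$ of at most
\[
K=\lfloor k^{\,2-2/q-15a}\rfloor
\]
rank-one tensors such that $\ip CA\ge k^{-a}\|C\|\|A\|$.
\end{theorem}

\begin{IEEEproof}
Suppose that \textsc{Approx} is such an algorithm. We refute Assumption~\ref{as:pca} for $\delta=aq/(16-80a)$. Run Algorithm~\ref{alg:test} with
\[
k=\lfloor n^{q/(2-10a)}\rfloor,\quad
\lambda=\frac{n^{q/4-\delta}}{\sqrt2},\quad
\sigma=\frac{k^{-a}\lambda\sqrt k}{4\sqrt N},\quad
\mu=\frac{k^{-a}}{3\sqrt k},\quad
\kappa=\lambda\mu k^{-a/8}.
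\]
It takes polynomial time. Direct substitution gives
\begin{equation}\label{eq:par}
N\asymp k^{2-10a},\qquad \lambda^2\asymp k^{1-21a/4},\qquad
\sigma^2\asymp k^{11a/4},\qquad(\lambda\mu)^2\asymp k^{-29a/4}.
\end{equation}
In particular, $k\le N$ and $\sigma>1$ for large $n$. Since $n^{q-1}\asymp k^{(2-2/q)(1-5a)}\ge k^{2-2/q-10a}$, we also have
\begin{equation}\label{eq:K}
K/n^{q-1}\lesssim k^{-5a}.
\end{equation}

In the null case, $Y_i=G_i$ for $i=1,2$. In the planted case, $Y_i=G_i+\lambda V_1$. Here $G_1,G_2$ are Gaussian tensors, $V_1$ is a random spike, and the three are independent. Consider one round, write $B$ for its output, and put
\[
\rho=1/\sigma,\qquad W=\rho G_1+\sqrt{1-\rho^2}\,G' .
\]
Then $W$ is a Gaussian tensor independent of all spikes, and $A=S+\sigma W$. Here $S=\lambda\sum_{s=2}^kV_s$ in the null case, and $S=\lambda\sum_{s=1}^kV_s$ in the planted case. We always have $\|B\|\le1$, $\rank B\le K$ and $\ip BA\ge0$. Because $Q$ is Haar distributed, the randomized map $A\mapsto B$ is \emph{equivariant}: rotating $A$ rotates the law of $B$ in the same way.

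\emph{Step 1: in the null case, $H$ is small.}
Let $f(w)=\E[B\mid W=w]$, so that $\E[B\mid G_1]=(U_\rho f)(G_1)$. The law of $S$ is rotation invariant. Hence $f(Q'w)=Q'f(w)$ for every fixed rotation $Q'$. Taking $Q'=(-I,I,\dots,I)$ shows that $f$ is odd.

The matrix $J=\E[f(W)W^\top]$ commutes with all rotations. Two distinct index tuples $e,e'$ differ in some mode. Changing the sign of one coordinate of that mode negates entry $e$ but not entry $e'$, so $J_{ee'}=0$. Coordinate permutations act transitively on index tuples, so $J=\beta I$ for a scalar $\beta$. Taking traces gives
\[
|\beta|N=|\E\ip BW|\le\omega(K).
\]
Thus $\E\|f_1(W)\|^2=\beta^2N\le\omega(K)^2/N$. Since $f_0=f_2=0$ and $\|f\|\le1$, identity \eqref{eq:hermite} yields
\[
\E\|U_\rho f(G_1)\|^2\le\rho^2\,\frac{\omega(K)^2}{N}+\rho^6
\lesssim k^{-31a/4}\log n+k^{-33a/4}.
\]
The last step uses Proposition~\ref{prop:width}, \eqref{eq:par} and \eqref{eq:K}. Given $G_1$, the $k^2$ rounds are independent and identically distributed. Therefore
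\[
\E\|H\|^2\le\E\|U_\rho f(G_1)\|^2+k^{-2}\lesssim(\lambda\mu)^2k^{-a/2}\log n .
\]
By Markov's inequality,
\begin{equation}\label{eq:null}
\Pr(\|H\|>\kappa)\lesssim k^{-a/4}\log n=o(1).
\end{equation}

\emph{Step 2: in the planted case, $B$ correlates with $V_1$.}
We have $\|S\|^2/\lambda^2=k+\sum_{s\ne s'}\ip{V_s}{V_{s'}}$. The last sum has mean zero and variance $2k(k-1)/N$. So, with probability $1-o(1)$,
\[
\|S\|=(1+o(1))\lambda\sqrt k,\qquad
\sigma\|W\|=\big(\tfrac14+o(1)\big)k^{-a}\lambda\sqrt k .
\]
On this event $\|A\|=(1+o(1))\lambda\sqrt k$, and $\opt_k(A)\le\sigma\|W\|\le k^{-a}\|A\|$. Thus $QA$ satisfies the promise of \textsc{Approx}. Since $\ip BA$ is never negative,
\[
\E\ip BA\ge\big(\tfrac23-o(1)\big)k^{-a}\lambda\sqrt k .
\]
Also $\sigma\E|\ip BW|\le\sigma\sqrt N=\frac14k^{-a}\lambda\sqrt k$. Hence $\E\ip BS\ge\frac13k^{-a}\lambda\sqrt k$ for large $n$. The joint law of $(V_1,\dots,V_k,B)$ is invariant under permutations of the spikes, because $B$ depends on them only through $A$. It follows that
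\begin{equation}\label{eq:mean}
\nu:=\E\ip B{V_1}=\frac{\E\ip BS}{\lambda k}\ge\mu .
\end{equation}

\emph{Step 3: this correlation is concentrated.}
We use the matrix Chernoff bound \cite[Thm.~5.1.1]{Tropp}. For independent positive semidefinite $N\times N$ matrices $X_s$ of operator norm at most one, it gives
\[
\E\Big\|\sum_sX_s\Big\|_{\rm op}\le(e-1)\Big\|\sum_s\E X_s\Big\|_{\rm op}+\log N .
\]
Together with exchangeability and $k\le N$, this shows that
\begin{equation}\label{eq:second}
\E\ip B{V_1}^2=\frac1k\,\E\sum_{s=1}^k\ip B{V_s}^2
\le\frac1k\,\E\Big\|\sum_{s=1}^kV_sV_s^\top\Big\|_{\rm op}\lesssim\frac{\log n}k .
\end{equation}
For a unit rank-one tensor $v$, let $g_v(w)=\E[\ip Bv\mid V_1=v,\,W=w]$. Then
\[
\E[\ip B{V_1}\mid V_1,G_1]=(U_\rho g_{V_1})(G_1).
\]
Rotations act transitively on unit rank-one tensors. By equivariance, the mean $\E g_v(W)$ is therefore the same for all $v$, and equals $\nu$. Apply \eqref{eq:hermite} to $g_v-\nu$, average over $v$, and use Jensen's inequality. This gives
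\[
\E\big((U_\rho g_{V_1})(G_1)-\nu\big)^2\le\rho^2\,\E\ip B{V_1}^2 .
\]
Given $(V_1,G_1)$, the rounds are independent and identically distributed. By \eqref{eq:par} and \eqref{eq:second},
\[
\E\big(\ip H{V_1}-\nu\big)^2\lesssim\frac{\log n}{\sigma^2k}+k^{-2}\lesssim\mu^2k^{-3a/4}\log n .
\]
Chebyshev's inequality and \eqref{eq:mean} now imply
\begin{equation}\label{eq:planted}
\Pr\big(\ip H{V_1}\ge\mu/2\big)=1-o(1).
\end{equation}

\emph{Step 4: the test succeeds.}
In both cases $G_2$ is independent of $H$, so $\ip H{G_2}$ has law $\mathcal N(0,\|H\|^2)$ given $H$. Since $\kappa=o(\lambda\mu)$,
\begin{equation}\label{eq:fresh}
\Pr\big(\|H\|\le\kappa\ \text{ and }\ |\ip H{G_2}|\ge\lambda\mu/4\big)=o(1).
\end{equation}
In the null case, \eqref{eq:null} and \eqref{eq:fresh} show that the test answers ``null'' with probability $1-o(1)$. In the planted case, the test errs only if $\|H\|\le\kappa$ and
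\[
\lambda\ip H{V_1}+\ip H{G_2}\le\lambda\mu/4 .
\]
By \eqref{eq:planted} and \eqref{eq:fresh}, this has probability $o(1)$. Assumption~\ref{as:pca} is contradicted.
\end{IEEEproof}

\begin{corollary}[Hardness with relative and additive error]\label{cor:real}
Suppose that Assumption~\ref{as:pca} holds for order $q$. For every $c<2-2/q$ there is $a>0$ such that no randomized polynomial-time algorithm returns, with probability at least $2/3$, a sum $C$ of $O(k^c)$ rank-one tensors with
\[
\|A-C\|\le\tfrac14k^a\opt_k(A)+\tfrac12\|A\|
\]
for all $A$ and all large $k$. In particular, constant relative error for third order tensors requires the exponent $c\ge4/3$.
\end{corollary}
\begin{IEEEproof}
Choose $0<a\le1/20$ with $c<2-2/q-15a$. If $A\ne0$ satisfies the promise of Theorem~\ref{th:real}, the guarantee gives $\|A-C\|\le\frac34\|A\|$. So $C\ne0$, and the angle between $A$ and $C$ is acute with sine at most $3/4$. Its cosine is at least $\sqrt7/4$, which exceeds $k^{-a}$ for large $k$.
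\end{IEEEproof}

\begin{remark}
The proof uses \textsc{Approx} only as a randomized measurable map. If it is a Turing machine, round its input to polynomially many bits and regard the rounding as part of the map. This changes only the $o(1)$ terms of Step~2.
\end{remark}

\subsection{The quadratic blow-up}\label{sec:quad}

\subsubsection{Finite fields}
The next theorem is the basis of both tight bounds.

\begin{theorem}[Pseudorandom tensors of almost linear rank]\label{th:prg}
Fix $\delta\in(0,1)$ and $b>0$. The output of Algorithm~\ref{alg:gen} always has rank at most $7n^{1+\delta}$. Under Assumption~\ref{as:mr}, the following holds for every large power $n$ of $4$ and every $\F$ with $\log|\F|\le n^b$. No circuit of size $n^b$ distinguishes the output from a uniform $n\times n\times n$ tensor with advantage more than $n^{-b}$.
\end{theorem}
\begin{IEEEproof}
The initial tensor has rank at most $(\sqrt n)^2=n$. Call one execution of the inner loop a \emph{pass}. Without the terms $LR$, a pass applies a linear map to mode $j$, which does not increase the rank. Each term $LR$ occupies one slice and is a sum of $r$ rank-one tensors. So a pass adds at most $m\lceil m^\delta\rceil\le2mn^\delta$ to the rank. There are three passes for each $m$, and the values of $m$ sum to less than $n$. The final rank is at most $n+6n^{1+\delta}\le7n^{1+\delta}$.

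Number the appended slices $1,\dots,\ell$ in order of creation, so that $\ell<3n$. Let $\mathcal D_h$ be the output distribution when the first $h$ appended slices are instead chosen uniformly and independently. Then $\mathcal D_0$ is the true output distribution, and $\mathcal D_\ell$ is uniform. Suppose that a circuit has advantage more than $n^{-b}$ on this pair. Then it has advantage more than $n^{-b}/(3n)$ on $\mathcal D_{h-1}$ and $\mathcal D_h$, for some $h$.

Consider the pass that creates slice $h$, with parameters $m,d_1,d_2$. Note that $d_1,d_2\le2m$. Under both distributions, everything created before slice $h$ is uniform. In particular, the $m$ slices present at the start of the pass are independent uniform matrices.

Now take a challenge $(M_1,\dots,M_m,M_*)$ for Assumption~\ref{as:mr}, and keep the upper left $d_1\times d_2$ corner of each matrix. Use the first $m$ corners as the slices at the start of the pass. Choose the slices of this pass that precede slice $h$ uniformly. Use the corner of $M_*$ as slice $h$, and run the rest of Algorithm~\ref{alg:gen}. The corner of $LR$ is the product of independent uniform $d_1\times r$ and $r\times d_2$ matrices. So a structured challenge produces $\mathcal D_{h-1}$, and a uniform challenge produces $\mathcal D_h$.

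By averaging, we can fix all auxiliary random choices without reducing the advantage. This gives a circuit of size $\operatorname{poly}(n)$ with advantage more than $n^{-b-1}/3$. Since $m\ge\sqrt n$, it contradicts Assumption~\ref{as:mr} with a larger constant in place of $b$.
\end{IEEEproof}

\begin{corollary}[Optimal blow-up over finite fields]\label{cor:ff}
Fix a finite field $\F$ for which Assumption~\ref{as:mr} holds, and fix $\eta\in(0,1)$. No randomized polynomial-time algorithm performs either of the following tasks with probability at least $2/3$ on all $n\times n\times n$ tensors $A$ over $\F$:
\begin{enumerate}
\item given $k\ge\rank A$, write $A$ as a sum of $O(k^{2-\eta})$ rank-one tensors;
\item return a number between $\rank A$ and $n^{1-\eta}\rank A$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
At most $|\F|^{3nK}$ tensors have rank at most $K$. So a uniform tensor has rank at most $n^2/4$ with probability at most $|\F|^{-n^3/4}$. Take $\delta=\eta/2$ and $k=\lfloor7n^{1+\delta}\rfloor$. Then
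\begin{equation}\label{eq:gap}
k^{2-\eta}\lesssim n^{2-\eta^2/2}=o(n^2),\qquad n^{1-\eta}k\lesssim n^{2-\eta/2}=o(n^2).
\end{equation}
For the first task, accept if the algorithm returns, within its time bound, a correct decomposition with at most $n^2/4$ terms. This accepts the output of Algorithm~\ref{alg:gen} with probability at least $2/3$, and a uniform tensor with probability $o(1)$. For the second task, accept if the returned number is at most $n^2/4$. The two probabilities are then at least $2/3$ and at most $1/3+o(1)$. Both tests contradict Theorem~\ref{th:prg}.
\end{IEEEproof}

By \eqref{eq:trivial}, both tasks are easy for $\eta=0$.

\subsubsection{Real tensors and arithmetic algorithms}
We now show that an arithmetic algorithm with subquadratic output rank yields a small circuit for a polynomial that vanishes on all low rank tensors. Reducing this polynomial modulo a prime gives a distinguisher.

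\begin{theorem}[Optimal blow-up for relative error]\label{th:ram}
Suppose that Assumption~\ref{as:mr} holds. Fix $\eta\in(0,1)$, and let $\alpha=\alpha(n,k)$ be any finite function. No arithmetic algorithm attains relative error $\alpha$ for real third order tensors with $K=O(k^{2-\eta})$ terms. This remains true if \eqref{eq:goal} is required only for Lebesgue-almost every input.
\end{theorem}
\begin{IEEEproof}
Suppose that such an algorithm exists. Take $\delta=\eta/2$, a large power $n$ of $4$, and $k=\lfloor7n^{1+\delta}\rfloor$. By \eqref{eq:gap}, $3nK<n^3$. For $\theta\in\R^{3nk}$, let $\Phi(\theta)$ be the sum of the $k$ rank-one tensors whose factors are listed in $\theta$.

\emph{Step 1: choosing a computation path.}
Let $\theta$ be a standard Gaussian vector and $G$ an independent Gaussian tensor. Put $A_j=\Phi(\theta)+G/j$ for $j=1,2,\dots$. Each $A_j$ has a density, and $\opt_k(A_j)\le\|G\|/j$. So, with probability at least $2/3$ over $(\theta,G,\xi)$, the output $C$ on input $A_j$ satisfies
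\begin{equation}\label{eq:succ}
\|A_j-C\|\le\alpha\|G\|/j .
\end{equation}
Let $\Lambda$ be the number of leaves of the computation tree. There is one leaf such that, for infinitely many $j$, the computation reaches this leaf and satisfies \eqref{eq:succ} with probability at least $2/(3\Lambda)$. Let $\Omega$ be the set of $(\theta,G,\xi)$ for which this happens for infinitely many $j$. By the reverse Fatou lemma, $\Omega$ has positive probability.

\emph{Step 2: extracting polynomials.}
Follow the path to this leaf and ignore its tests. Represent each computed value by a numerator and a denominator in $\mathbb Z[A,\xi]$, using the usual rules for fractions without cancellation. All these polynomials are computed by a circuit of size $\operatorname{poly}(n)$ with gates $+,-,\times$ and constants $0,1$. A run that reaches the leaf never divides by zero. By induction along the path, all denominators are nonzero on such a run.

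Pad the output with zero terms so that it has exactly $K$ terms. Let $\Delta$ be the product of the denominators of its $3nK$ factor entries. Then $\Delta$ is a nonzero polynomial. For $e\in[n]^3$, put
\[
P_e(A,\xi)=\Delta(A,\xi)\,\big(A_e-C_e(A,\xi)\big),
\]
where $C_e$ is the rational function computed along the path for entry $e$ of the output. Each $P_e$ lies in $\mathbb Z[A,\xi]$, and has a circuit of the same kind with $s=\operatorname{poly}(n)$ gates.

On $\Omega$, we have $|P_e(A_j,\xi)|\le|\Delta(A_j,\xi)|\,\alpha\|G\|/j$ for infinitely many $j$. Letting $j\to\infty$ gives $P_e(\Phi(\theta),\xi)=0$. A polynomial that vanishes on a set of positive measure is zero. Hence
\begin{equation}\label{eq:vanish}
P_e(\Phi(\theta),\xi)=0\quad\text{in }\mathbb Z[\theta,\xi],\ \text{for every }e .
\end{equation}

At least one $P_e$ is a nonzero polynomial. Otherwise, fix $\xi$ such that $\Delta(\cdot,\xi)$ is not identically zero. Every $A$ with $\Delta(A,\xi)\ne0$ would then have rank at most $K$, and this includes almost all $A$. But the tensors of rank at most $K$ form a polynomial image of $\R^{3nK}$, which has measure zero because $3nK<n^3$. Let $P$ be a nonzero $P_e$.

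\emph{Step 3: reducing modulo a prime.}
By induction on the gates, $P$ has degree at most $2^s$, and the absolute values of its coefficients sum to at most $2^{2^s}$. A fixed nonzero coefficient therefore has at most $2^s$ prime divisors. One of the first $2^s+1$ primes above $2^{s+2}$ does not divide it. Call this prime $p$. By Chebyshev's estimate for the number of primes, $\log p=O(s)$.

The reduction of $P$ modulo $p$ is nonzero. Given $T\in\F_p^{n\times n\times n}$, choose $\xi$ uniformly over $\F_p$ and accept if $P(T,\xi)=0$. By \eqref{eq:vanish}, every tensor of rank at most $k$ over $\F_p$ is accepted. This includes every output of Algorithm~\ref{alg:gen}. By the Schwartz--Zippel lemma, a uniform tensor is accepted with probability at most $2^s/p\le1/4$. Fixing $\xi$ by averaging gives a Boolean circuit of polynomial size with advantage at least $3/4$. This contradicts Theorem~\ref{th:prg}.
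\end{IEEEproof}

\begin{remark}
1) Step~3 applies to any polynomial. Under Assumption~\ref{as:mr}, no nonzero polynomial that vanishes on all tensors of rank at most $7n^{1+\delta}$ has a polynomial-size circuit with constants $0,1$. This gives a general reason why flattening methods stall near linear rank \cite{KMW}. 2) The proof lets the noise tend to zero. It therefore needs a purely relative guarantee, and does not apply once any fixed additive error is allowed.
\end{remark}

\section{Conclusion}\label{sec:con}
Under the tensor PCA conjecture, efficient low rank approximation in the CP format needs polynomial over-parameterization, even for very weak approximation guarantees. Under the MinRank assumption, the known quadratic rank for third order tensors is optimal over finite fields, and for relative error approximation by arithmetic algorithms over the reals. We have not determined the exponent for finite-precision algorithms over the reals. For third order tensors it lies between $4/3$ and $2$, and for order $q$ between $2-2/q$ and $q-1$.

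\begin{thebibliography}{99}
\bibitem{AGHKT} A. Anandkumar, R. Ge, D. Hsu, S. M. Kakade and M. Telgarsky, ``Tensor decompositions for learning latent variable models,'' \emph{J. Mach. Learn. Res.}, vol. 15, 2014.
\bibitem{Hastad} J. H{\aa}stad, ``Tensor rank is NP-complete,'' \emph{J. Algorithms}, vol. 11, 1990.
\bibitem{HL} C. J. Hillar and L.-H. Lim, ``Most tensor problems are NP-hard,'' \emph{J. ACM}, vol. 60, 2013.
\bibitem{MWZ} A. V. Mahankali, D. P. Woodruff and Z. Zhang, ``Near-linear time and fixed-parameter tractable algorithms for tensor decompositions,'' in \emph{ITCS}, 2024.
\bibitem{SWZ} Z. Song, D. P. Woodruff and P. Zhong, ``Relative error tensor low rank approximation,'' in \emph{SODA}, 2019.
\bibitem{WWLMG} X. Wang, C. Wu, J. D. Lee, T. Ma and R. Ge, ``Beyond lazy training for over-parameterized tensor decomposition,'' in \emph{NeurIPS}, 2020.
\bibitem{ASV} D. Arvanitakis, V. Srinivas and A. Vijayaraghavan, ``Guarantees for alternating least squares in overparameterized tensor decompositions,'' in \emph{NeurIPS}, 2025.
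\bibitem{BIJL} M. Bl\"aser, C. Ikenmeyer, G. Jindal and V. Lysikov, ``Generalized matrix completion and algebraic natural proofs,'' in \emph{STOC}, 2018.
\bibitem{Swernofsky} J. Swernofsky, ``Tensor rank is hard to approximate,'' in \emph{APPROX/RANDOM}, 2018.
\bibitem{ODonnell} R. O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{RM} E. Richard and A. Montanari, ``A statistical model for tensor PCA,'' in \emph{NIPS}, 2014.
\bibitem{HSS} S. B. Hopkins, J. Shi and D. Steurer, ``Tensor principal component analysis via sum-of-squares proofs,'' in \emph{COLT}, 2015.
\bibitem{HKPRSS} S. B. Hopkins, P. K. Kothari, A. Potechin, P. Raghavendra, T. Schramm and D. Steurer, ``The power of sum-of-squares for detecting hidden structures,'' in \emph{FOCS}, 2017.
\bibitem{KWB} D. Kunisky, A. S. Wein and A. S. Bandeira, ``Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio,'' arXiv:1907.11636, 2019.
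\bibitem{BBH} M. Brennan, G. Bresler and W. Huleihel, ``Reducibility and computational lower bounds for problems with planted sparse structure,'' in \emph{COLT}, 2018.
\bibitem{Courtois} N. T. Courtois, ``Efficient zero-knowledge authentication based on a linear algebra problem MinRank,'' in \emph{ASIACRYPT}, 2001.
\bibitem{KS} A. Kipnis and A. Shamir, ``Cryptanalysis of the HFE public key cryptosystem by relinearization,'' in \emph{CRYPTO}, 1999.
\bibitem{Bardet} M. Bardet, M. Bros, D. Cabarcas, P. Gaborit, R. Perlner, D. Smith-Tone, J.-P. Tillich and J. Verbel, ``Improvements of algebraic attacks for solving the rank decoding and MinRank problems,'' in \emph{ASIACRYPT}, 2020.
\bibitem{MSS} T. Ma, J. Shi and D. Steurer, ``Polynomial-time tensor decompositions with sum-of-squares,'' in \emph{FOCS}, 2016.
\bibitem{Wein} A. S. Wein, ``Average-case complexity of tensor decomposition for low-degree polynomials,'' in \emph{STOC}, 2023.
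\bibitem{THZ} R. Tang, Y. Han and A. R. Zhang, ``From reverse detection--estimation gaps to computational lower bounds for norm approximation,'' arXiv:2604.00966, 2026.
\bibitem{VZ} V. Vaikuntanathan and O. Zamir, ``Improving algorithmic efficiency using cryptography,'' arXiv preprint, 2025.
\bibitem{BN} M. Braverman and S. Newman, ``Practical secure delegated linear algebra with trapdoored matrices,'' arXiv preprint, 2025.
\bibitem{RR} A. A. Razborov and S. Rudich, ``Natural proofs,'' \emph{J. Comput. Syst. Sci.}, vol. 55, 1997.
\bibitem{FSV} M. A. Forbes, A. Shpilka and B. L. Volk, ``Succinct hitting sets and barriers to proving algebraic circuits lower bounds,'' in \emph{STOC}, 2017.
\bibitem{GKSS} J. A. Grochow, M. Kumar, M. Saks and S. Saraf, ``Towards an algebraic natural proofs barrier via polynomial identity testing,'' arXiv:1701.01717, 2017.
\bibitem{KMW} P. K. Kothari, A. Moitra and A. S. Wein, ``Overcomplete tensor decomposition via Koszul--Young flattenings,'' arXiv:2411.14344, 2024.
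\bibitem{ZK} Y. Zhang and J. Kileel, ``Covering number of real algebraic varieties and beyond: Improved bounds and applications,'' arXiv preprint, 2023.
\bibitem{Warren} H. E. Warren, ``Lower bounds for approximation by nonlinear manifolds,'' \emph{Trans. Amer. Math. Soc.}, vol. 133, 1968.
\bibitem{GJ} P. W. Goldberg and M. R. Jerrum, ``Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers,'' \emph{Mach. Learn.}, vol. 18, 1995.
\bibitem{Tropp} J. A. Tropp, ``An introduction to matrix concentration inequalities,'' \emph{Found. Trends Mach. Learn.}, vol. 8, 2015.
\end{thebibliography}
\end{document}
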